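# How Many Variables Does a Plan Need? Tight Bounds for Unobserved Domain Learning from Well-Justified Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

In unobserved domain learning we see a sequence of actions but no states. We look for a propositional STRIPS domain, without negative preconditions, in which the sequence is a valid plan and no single step before the last can be dropped (well-justification). Bachor, Dekker, and Behnke showed that for a plan of length $n$, if any number of state variables suffices, then $n-1$ do. They proved that the problem is NP-complete with three variables and in P with $n-1$, and they left open bounds such as $\log n$.

We show that $n-1$ is optimal up to an additive constant. For all sufficiently large $n$, there is a plan of length $n$ that is well-justified in some domain, but in none with fewer than $n-512$ variables.

We then show that, for every fixed $\varepsilon>0$, the problem is NP-complete for every polynomial-time computable bound between $3$ and $n-n^{\varepsilon}$. With bound $n-d$, it is solvable in time $n^{O(d)}$ and is W[1]-hard with parameter $d$. Unless P = NP, the least number of variables cannot be approximated within a factor $n^{1-\varepsilon}$ in polynomial time.

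## Introduction

A planner needs a model of its actions, and such models are laborious to write. Domain learning aims to recover them from plans that an agent has been seen to execute. If the states are hidden, the learner must also invent the state variables. A domain without variables accepts every plan, so the task is meaningful only under an assumption on the agent, for example that it takes no superfluous step.

Bachor, Dekker, and Behnke (2025) began the complexity analysis of this setting. Let $\kappa(\pi)$ be the least number of variables of a domain in which the plan $\pi$ is well-justified, and let $n=|\pi|$. They observed that one variable per step is enough, so $\kappa(\pi)\le n-1$ whenever $\kappa(\pi)$ is finite. They showed that deciding $\kappa(\pi)\le k$ is in P for $k\ge n-1$ and NP-complete for $k=3$. They stated that the hardness proof extends to larger constants and left open growing bounds such as $\log n$.

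One variable per step looks wasteful. A plan of pairwise distinct actions needs only two variables, however long it is. Two steps are prevented from sharing a variable only by evidence elsewhere in the plan, and that evidence consists of further steps, which might share variables among themselves. One could therefore hope for much smaller domains, and for efficient algorithms that find them. We show how little improvement is possible.

1. For every sufficiently large $n$, some plan of length $n$ has $n-512\le\kappa(\pi)<\infty$ (Theorem 1).
2. For fixed $\varepsilon>0$, the problem is NP-complete for every polynomial-time computable bound with $3\le k(n)\le n-n^\varepsilon$ (Theorem 2). This settles the logarithmic case.
3. Unless P = NP, no polynomial-time algorithm approximates $\kappa$ within $n^{1-\varepsilon}$ (Theorem 3).
4. The bound $n-d$ can be decided in time $n^{O(d)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(d)$ (Theorem 4).
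5. Assume FPT $\ne$ W[1]. For a polynomial-time computable bound $k(n)\ge3$ with $n-k(n)$ nondecreasing, the problem is in P exactly if $k(n)\ge n-O(1)$ (Theorem 5).

After reviewing related work and definitions, we construct the plans of Theorem 1. We then use them to analyze bounded domains.

## Related Work

Well-justification is due to Fink and Yang (1992). Bachor and Behnke (2024) used it as an assumption for learning from fully observed traces. Methods that learn from actions alone include LOCM (Cresswell, McCluskey, and West 2013), the feature-based method of Gösgens, Jansen, and Geffner (2025), and the transformer models of Núñez-Molina, Gómez, and Geffner (2025).

The closest work is that of Bachor, Dekker, and Behnke (2025). We take from it the problem, the view of a domain as a set of independent variables, and the use of least restrictive variables. Our Lemma 8 generalizes their reduction from 3-coloring. They also prove a superpolynomial lower bound on the size of *most restrictive* domains. That bound does not apply to $\kappa$, since well-justification requires only $n-1$ plans to be invalid. We are not aware of an earlier linear lower bound on $\kappa$, or of hardness results for well-justification at a prescribed growing bound.

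Several techniques come from other areas. A set of pairwise incompatible steps is analogous to a fooling set in communication complexity (Kushilevitz and Nisan 1997), and we obtain one using the codes of Reed and Solomon (1960). Lemma 9 adapts the encoding of colorings as DNF formulas by Pitt and Valiant (1988). Alekhnovich et al. (2008) amplified that encoding with graph products, as we do in Theorem 3. Parameterizing by the saving below a trivial bound is familiar from graph coloring, where it gives a fixed-parameter tractable problem (Chor, Fellows, and Juedes 2004).

## Problem Definition

We use the formalism of Bachor, Dekker, and Behnke (2025), stated one variable at a time.

### Planning

A *plan* $\pi=\pi_0\cdots\pi_{n-1}$ is a word whose letters are *actions*. Its last step represents the goal. Any action, including the last, may occur repeatedly.

**Definition 1.** *A variable is given by the sets of actions that require it, delete it, and add it (its requirers, deleters, and adders). No adder is a requirer or a deleter. A domain is a finite set of variables.*

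A variable is initially false. Adders make it true and deleters make it false. It is *consistent* with $\pi$ if it is true immediately before every occurrence of a requirer. A plan is *valid* in a domain if all variables of the domain are consistent with it. An action *consumes* a variable if it both requires and deletes it.

An action is *fresh* if it occurs exactly once in the plan. We write $\langle w\rangle$ for the word $fwf'$, where the *opening action* $f$ and the *closing action* $f'$ are new fresh actions each time. A *gap* of an action $u$ is the stretch of the plan strictly between two consecutive occurrences of $u$. The reverse of $w$ is $w^R$.

### Plan Justification

**Definition 2.** *A variable justifies position $i<n-1$ if it is consistent with $\pi$ but not with the plan obtained by removing position $i$. A plan is well-justified in a domain if it is valid and each position $i<n-1$ is justified by a variable of the domain.*

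A position is *justifiable* if some variable justifies it. The next lemma is essentially contained in Lemmas 5 and 6 of Bachor, Dekker, and Behnke (2025). We use it throughout without further mention.

**Lemma 1.**

*(i) A variable is consistent with $\pi$ if and only if an adder occurs in every prefix that ends with a requirer, and in every infix of length at least two that begins with a deleter and ends with a requirer.*

*(ii) A consistent variable justifies $i$ if and only if there are $-1\le i^-<i<i^+<n$ such that $i^-=-1$ or $\pi_{i^-}$ is a deleter, $\pi_{i^+}$ is a requirer, and $i$ is the only position between $i^-$ and $i^+$ that holds an adder.*

*Proof.* A variable is false exactly when no adder has occurred since the last deleter, or since the start if there was no deleter. This gives (i). For (ii), apply (i) to the shortened plan. A prefix or infix violating (i) there must regain an adder when position $i$ is restored. □

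We call $(i^-,i^+)$ a *window* of $i$. Note that if $uv$ is an infix, then no consistent variable is deleted by $u$ and required by $v$.

**Lemma 2.** *Suppose that $n\ge2$, that $\pi_0$ is fresh, and that no two consecutive actions of $\pi$ are equal.*

*(i) Position $0$ is justifiable. So is every position $0<i<n-1$ whose two neighbors are equal or include a fresh action.*

*(ii) Let $\Gamma$ be a gap of $u$ such that every other gap of $u$ contains an action not in $\Gamma$. Then every position $i$ of $\Gamma$ whose action occurs only once in $\Gamma$ is justifiable.*

*Proof.* (i) For position $0$, take a variable that is added by $\pi_0$, required by $\pi_1$, and never deleted. For $i>0$, let $\pi_{i-1}$ delete the variable, $\pi_{i+1}$ require it, and all other actions add it. By the assumptions, $\pi_{i-1}\pi_{i+1}$ is not an infix, so every occurrence of $\pi_{i+1}$ directly follows an adder.

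(ii) Let $u$ consume the variable. Let it be added by $\pi_i$ and by all actions other than $u$ that are not in $\Gamma$. Then $\pi_0$ is an adder, every gap of $u$ contains an adder, and the only one in $\Gamma$ is at $i$. □

### Domain Learning

**Definition 3.** *$\kappa(\pi)$ is the least size of a domain in which $\pi$ is well-justified, or $\infty$ if there is none. A bound is a function $k:\mathbb N\to\mathbb N$ such that $k(n)$ is computable in time polynomial in $n$. Domain learning with bound $k$ is the problem of deciding, given $\pi$, whether $\kappa(\pi)\le k(|\pi|)$.*

If all positions $i<n-1$ are justifiable, then $\kappa(\pi)\le n-1$, and otherwise $\kappa(\pi)=\infty$. The problem is therefore in NP for every bound. The following lemma lets us *pad* a plan to any greater length.

**Lemma 3.** *If $|\pi|\ge3$, $\pi_0$ is fresh, and $f$ is a new action, then $\kappa(f\pi)=\kappa(\pi)$.*

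*Proof.* Take a domain in which $\pi$ is well-justified, and let $y$ justify position $1$. Then $\pi_0$ does not add $y$, so position $0$ is justified by another variable. Let $f$ add $y$ and let $\pi_0$ consume $y$. This justifies $f$ and preserves all other justifications.

Conversely, take a domain in which $f\pi$ is well-justified. Redefine $\pi_0$ so that it only adds the variables that were true after $f\pi_0$. All later positions stay justified. The variable that justified $\pi_0$ was false after $f$, so it still justifies $\pi_0$. □

## Unbounded Domains

We construct plans in which no variable justifies two positions, apart from a constant number of exceptional positions.

If any two distinct actions are adjacent somewhere, in both orders, then a variable that is used twice must be deleted and required by one and the same action $u$. Its adders must then meet every gap of $u$. We arrange that two gaps of $u$ that could serve as windows together contain all actions of a third gap, even after one action is removed from each. The third gap is a palindrome. All of its actions except the middle one occur twice, so it offers almost no new opportunity for sharing.

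### Construction

Fix an integer $e\ge4$, a prime $q\ge e+6$, and a finite set $Y$ of extra actions. The set $Y$ is nonempty only in Lemma 11. The index $j$ is always taken modulo $6$. The *body actions* are the following.

- There are six *handles* $\mathtt t_0,\dots,\mathtt t_5$.
- For each *class* $j$ and each $h\in\{0,\dots,e+5\}$, there is a *group* $\{\mathtt a_{j,h,z}\mid z\in\mathbb F_q\}$ of *code actions*. One member of each group is designated as its *center*.
- The *loose actions* are three *spares* for each class, together with the actions of $Y$, which we assign to class $0$.

A *period* is a word $X_0J_0X_1J_1\cdots X_5J_5$ with *blocks* $X_j$ and *junctions* $J_j=\mathtt t_{j+1}\mathtt t_j$. It contains every handle twice. A *label* is a polynomial $\varphi$ over $\mathbb F_q$ of degree less than $e$. In the period with label $\varphi$, the block $X_j$ lists all $\mathtt a_{j,h,z}$ with $z\ne\varphi(h)$. It thus omits one action from each group of class $j$.

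A *round* consists of three periods with distinct labels that differ only in their constant coefficient. No label is used in two rounds. There are enough labels for $q^{e-1}\lfloor q/3\rfloor\ge q^e/4$ rounds.

Each round performs one *task*. First, each group that is an argument of the task, or contains an argument, is erased from the blocks of all three periods. Then the middle period is changed as follows.

- $\mathrm{idle}$: Nothing is changed.
- $\mathrm{guest}(a)$, for a loose action $a$: Append $a$ to $X_0$.
- $\mathrm{pair}(a,b)$, for distinct body actions that are not both handles: Append $ab$ to $X_{j+3}$ if one of them is $\mathtt t_j$, and to $X_0$ otherwise.
- $\mathrm{anchor}(a)$, for a code action or loose action $a$ of class $j$: Replace $J_{j+2}$ by $a\,\mathtt t_{j+3}\,\mathtt t_{j+2}\,a$. We call the resulting gap of $a$ its *anchor gap*.
- $\mathrm{mirror}(L)$, for a group $L$ of class $j$ with center $c$: Let $w$ list $L\setminus\{c\}$, and replace $J_{j+2}$ by
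$$c\;\mathtt t_{j+2}\,\mathtt t_j\;w\,c\,w^R\;\mathtt t_j\,\mathtt t_{j+3}\;c. \tag{1}$$

Changed blocks and junctions keep their names. Every junction $J_j$ still contains $\mathtt t_j$ and $\mathtt t_{j+1}$ once each.

A *schedule* is a sequence of at most $q^e/4$ tasks that contains every anchor task and every mirror task exactly once. It determines a plan $\rho$ in two parts.

- The *preamble* consists of the 30 words $\langle\mathtt t_j\mathtt t_{j'}\rangle$ with $j\neq j'$ and the 12 words $\langle\mathtt t_j\mathtt t_{j+2}\mathtt t_j\rangle$ and $\langle\mathtt t_j\mathtt t_{j+4}\mathtt t_j\rangle$. The word $\langle\mathtt t_0\mathtt t_2\mathtt t_0\rangle$ comes last.
- The *body* consists of $\mathtt t_0$, then an *initial period* in which $X_j$ lists the three spares of class $j$, and then one round for each task.

The following positions are *exceptional*:

- the 180 positions of the preamble and the first 31 positions of the body;
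- the last position;
- for each group, the two positions in the anchor gap of its center, and the positions of $\mathtt t_{j+2}$, $\mathtt t_{j+3}$, and the middle $c$ in (1).

Their number is $C_e:=212+5\cdot6(e+6)=30e+392$, so $C_4=512$. All other positions are *proper*.

A *frame* of $\mathtt t_j$ is a gap of $\mathtt t_j$ that contains a block $X_j$. Between unchanged junctions it looks as follows:
$$\cdots\;\mathtt t_j\;\underbrace{\mathtt t_{j-1}\;X_j\;\mathtt t_{j+1}}_{\text{frame of }\mathtt t_j}\;\mathtt t_j\;X_{j+1}\;\mathtt t_{j+2}\;\mathtt t_{j+1}\;\cdots$$
A frame is *initial* if its block belongs to the initial period.

### Analysis

**Lemma 4.** *The following hold for every schedule.*

*(i) Each gap of a code action or loose action is its anchor gap, lies within a junction (1), or contains every handle at least twice.*

*(ii) Each gap of $\mathtt t_j$ in the body is a frame, is the word $wcw^R$ of a group of class $j$, or contains $\mathtt t_{j+2}$ twice or $\mathtt t_{j+4}$ twice.*

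*(iii) A frame of $\mathtt t_j$ repeats no action, contains neither $\mathtt t_{j+2}$ nor $\mathtt t_{j+4}$, and contains no entire group. A non-initial frame contains at most two spares.*

*(iv) Any two non-initial frames of $\mathtt t_j$ together contain at least three entire groups of class $j$.*

*Proof.* (i) Suppose a task inserts the action. Then the action is absent from the first and third period of that round, and its only occurrences in the middle period are the inserted ones. A whole period thus separates these from all other occurrences. Two occurrences that are not inserted lie in the blocks $X_j$ of different periods, for the same $j$. Junctions of all six indices lie between them.

(ii) The stretch between $J_j$ and the next $J_{j+5}$ contains $J_{j+1},\dots,J_{j+4}$ and meets at most one middle period. Any $\mathtt t_j$ inserted there comes after the occurrences of $\mathtt t_{j+2}$ in $J_{j+1}$ and $J_{j+2}$. It comes before the occurrences of $\mathtt t_{j+4}$ in $J_{j+3}$ and $J_{j+4}$. Only a mirror task inserts $\mathtt t_j$ twice, and it leaves the gap $wcw^R$.

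(iii) A frame consists of the unerased original actions of $X_j$, one or both of $\mathtt t_{j-1}$ and $\mathtt t_{j+1}$, and at most two inserted actions. An inserted action in it is $\mathtt t_{j+3}$, a loose action, or a member of a group that is erased in this round. Groups have more than two members, so the statement follows.

(iv) Two distinct labels agree on at most $e-1$ of the $e+6$ values of $h$. The two blocks therefore omit different actions from at least seven groups. At most four of these groups are erased from one of the two blocks. □

**Lemma 5.** *For every schedule, all positions of $\rho$ except the last are justifiable.*

*Proof.* The plan satisfies the assumptions of Lemma 2. Part (i) of that lemma covers the preamble and the first position of the body. Every other position except the last lies in a frame, lies in one of the two gaps of $c$ within a junction (1), or holds the middle $c$ of such a junction. We apply part (ii) in each case.

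Let $\Gamma$ be a frame of $\mathtt t_j$. A gap of $\mathtt t_j$ that is not a frame contains a fresh action, $\mathtt t_{j+2}$, $\mathtt t_{j+4}$, or an entire group. By Lemma 4(iii), it contains an action not in $\Gamma$. Now consider another frame $\Gamma'$ of $\mathtt t_j$. If $\Gamma'$ is initial, it contains three spares. If $\Gamma$ is initial, then $\Gamma'$ contains code actions and $\Gamma$ does not. Otherwise, the two frames together contain an entire group. In all three cases $\Gamma'$ contains an action not in $\Gamma$.

In (1), the gap $\mathtt t_{j+2}\mathtt t_jw$ of $c$ repeats no action. It lacks $\mathtt t_{j+3}$, which occurs in all other gaps of $c$ by Lemma 4(i). Likewise, $w^R\mathtt t_j\mathtt t_{j+3}$ is the only gap of $c$ that lacks $\mathtt t_{j+2}$.

Finally, $c$ occurs once in the gap $wcw^R$ of $\mathtt t_j$, and every other gap of $\mathtt t_j$ contains an action outside the group of $c$. □

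**Lemma 6.** *Let $\pi$ be any plan with suffix $\rho$. A variable that justifies, in $\pi$, two proper positions of $\rho$ is deleted by some body action and required by a different body action.*

*Proof.* Let $i<i'$ be the two positions. Since $\pi_i$ is an adder, a window of $i'$ begins after $i$. So some body action is a deleter and some body action is a requirer. Suppose the conclusion fails. Then a single body action $u$ consumes the variable, and no other body action deletes or requires it. By consistency, every gap of $u$ contains an adder.

The *segments* are the gaps of $u$ within the body, together with the part of the body before its first $u$. Call a segment *active* if exactly one of its positions holds an adder and this position is proper. A window of $i$ or $i'$ ends at an occurrence of $u$, and it begins at an occurrence of $u$ or before the body. Hence $i$ and $i'$ lie in two different active segments. We show that at most one segment is active.

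*Case 1: $u$ is a code action or loose action of class $j$.* Because of the anchor gap, some $t\in\{\mathtt t_{j+2},\mathtt t_{j+3}\}$ is an adder. So no segment that contains every handle twice is active. If $u$ is a spare, the first segment has only exceptional positions, and otherwise it contains the initial period. It is inactive either way. By Lemma 4(i), only the anchor gap and the gaps within (1) remain.

If $u$ is not a center, a gap of $u$ within (1) is a palindrome around $c$. Its only unrepeated action is at an exceptional position. So only the anchor gap can be active.

If $u$ is a center, its anchor gap has only exceptional positions. One of its two gaps within (1) contains the adder $t$ at an exceptional position. So only the other one can be active.

*Case 2: $u=\mathtt t_j$.* The preamble forces both $\mathtt t_{j+2}$ and $\mathtt t_{j+4}$ to be adders, so a gap that contains one of them twice is inactive. The gaps $wcw^R$ are inactive as in Case 1. The first segment and the initial frame have only exceptional positions. By Lemma 4(ii), only non-initial frames remain.

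Suppose two of these are active. Then at most two of the actions occurring in them are adders. By Lemma 4(iv), some group of class $j$ contains no adder. Its word $wcw^R$ is a gap of $\mathtt t_j$ without an adder, a contradiction. □

It remains to control the length of the plan.

**Lemma 7.** *Fix $e\ge4$ and $b>0$. Let $\ell$ be sufficiently large, and let $q$ be the least prime with $q\ge\ell^{1/e}$. Every schedule with at most $bq^2$ tasks can be extended so that $|\rho|=\ell$, by appending tasks $\mathrm{idle}$ and $\mathrm{guest}(a)$ for any one loose action $a$.*

*Proof.* By Bertrand's postulate, $q=O(\ell^{1/e})$. Every round has length $O(q)$. If an idle round has length $R$, then a guest round has length $R+1$. The given schedule yields a plan of length $O(q^3)=O(\ell^{3/4})$, which is at most $\ell-R^2$. Every integer that is at least $R^2$ is a sum of terms $R$ and $R+1$. The resulting plan has at most $\ell/4\le q^e/4$ rounds. □

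**Theorem 1.** *For every fixed $e\ge4$ and all sufficiently large $\ell$, there is a plan $\rho_{e,\ell}$ of length $\ell$ with $O(\ell^{1/e})$ distinct actions such that*
$$\ell-C_e\le\kappa(\rho_{e,\ell})\le\ell-1.$$
*It can be computed in time polynomial in $\ell$. In particular, $\ell-512\le\kappa(\rho_{4,\ell})<\infty$.*

*Proof.* Let $Y=\emptyset$ and choose $q$ as in Lemma 7. There are $O(q)$ body actions. Schedule every anchor, mirror, and pair task once, and apply Lemma 7. Lemma 5 gives the upper bound.

For all distinct body actions $u$ and $v$, the word $uv$ is an infix, due to a pair task or to the preamble. By Lemma 6, no variable justifies two of the $\ell-C_e$ proper positions. □

**Remark.** *By Lemma 6, the last sentence of this proof holds in every plan with suffix $\rho_{e,\ell}$.*

## Bounded Domains

We write $\chi(G)$ for the chromatic number of a graph $G=(V,E)$, and $N$ for $|V|$. Deciding $\chi(G)\le3$ is NP-complete (Garey, Johnson, and Stockmeyer 1976). All plans constructed below begin with a fresh action and can be padded by Lemma 3.

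### Bounds Far from the Plan Length

We use two encodings of graph coloring. The first is exact and serves for small bounds.

**Lemma 8.** *Given $G$ and $k\ge3$, one can compute in time polynomial in $N$ and $k$ a plan $\pi$ such that $\kappa(\pi)\le k$ if and only if $\chi(G)\le k$.*

*Proof.* For each vertex $v$, take actions $\mathtt c_v$ and $\mathtt a_{v,1},\dots,\mathtt a_{v,k-1}$. Let $A_{v,i}$ list the latter in an order that ends with $\mathtt a_{v,i}$. The plan consists of the words

- $A_{v,i}\,\mathtt c_v\,\mathtt a_{v,i}$ for all $v\in V$ and $1\le i<k$, and
- $A_{u,1}\,\mathtt g_{uv}\,\mathtt c_v$ for each edge $uv$, where $\mathtt g_{uv}$ is fresh.

Each word is preceded by three fresh actions, and one more fresh action ends the plan.

*Claim: If $\kappa(\pi)\le k$, then $\chi(G)\le k$.*

Fix a domain with at most $k$ variables in which $\pi$ is well-justified. Let $x_{v,i}$ justify the first $\mathtt a_{v,i}$ in $A_{v,i}\mathtt c_v\mathtt a_{v,i}$. Its window must end at $\mathtt c_v$, so $\mathtt c_v$ requires $x_{v,i}$. No $\mathtt a_{v,h}$ deletes $x_{v,i}$, because $\mathtt a_{v,h}\mathtt c_v$ is an infix. The window therefore contains all of $A_{v,i}$, and no $\mathtt a_{v,h}$ with $h\ne i$ adds $x_{v,i}$.

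Thus $x_{v,1},\dots,x_{v,k-1}$ are distinct preconditions of $\mathtt c_v$. Since $\mathtt c_v$ must add something, it adds the single remaining variable $x_v$.

For an edge $uv$, all $x_{u,i}$ are true after $A_{u,1}$, so $\mathtt g_{uv}$ is justified by $x_u$. The next action $\mathtt c_v$ then does not add $x_u$. Hence $x_u\ne x_v$, and $v\mapsto x_v$ is a coloring.

*Claim: If $\chi(G)\le k$, then $\kappa(\pi)\le k$.*

Use $k$ colors as the variables. Let $x_v$ be the color of $v$, and let $x_{v,1},\dots,x_{v,k-1}$ be the other colors. Define the actions as follows.

- $\mathtt a_{v,i}$ adds $x_{v,i}$, and $\mathtt a_{v,1}$ also consumes $x_v$.
- $\mathtt c_v$ consumes all $x_{v,i}$ and adds $x_v$.
- $\mathtt g_{uv}$ consumes $x_v$ and adds $x_u$.

A word that begins with $A_{v,i}$ is executable when exactly $x_v$ is true, and it leaves at most two variables true. Of the three fresh actions before it, the first consumes all true variables and adds some other variable $y$. The second consumes $y$ and adds some $y'\notin\{y,x_v\}$. The third consumes $y'$ and adds $x_v$. These choices exist because $k\ge3$. The final action consumes all true variables.

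Variables are added only when false, they are deleted only by being consumed, and all are false at the end. So every position except the last is justified by the variable it adds. □

The second encoding loses an additive constant, but it can be combined with Theorem 1. For $s\in\{1,2\}$, let $G^s$ be the graph on $V^s$ in which two tuples are adjacent if they are adjacent in $G$ in some coordinate. Let $\Lambda$ be a set of actions. Using new actions $\mathtt o,\mathtt p,\mathtt b_{h,v},\mathtt m_{\bar v}$, let $\gamma(G,s,\Lambda)$ be the concatenation of the words

$$\langle\mathtt b_{h,v}\,\mathtt p\rangle\quad\text{for }1\le h\le s,\ v\in V,\tag{2}$$
$$\langle\mathtt o\,\mathtt b_{h,u}\,\mathtt b_{h,v}\,\mathtt p\rangle\quad\text{for }1\le h\le s,\ uv\in E,\tag{3}$$
$$\langle\mathtt m_{\bar v}\,\mathtt o\,\mathtt b_{1,v_1}\cdots\mathtt b_{s,v_s}\,\mathtt m_{\bar v}\,\mathtt p\,\mathtt m_{\bar v}\rangle\quad\text{for }\bar v\in V^s,\tag{4}$$
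$$\langle\mathtt o\,a\rangle\quad\text{for }a\in\Lambda.\tag{5}$$

Its length is $O(N^2+|\Lambda|)$.

**Lemma 9.** *Let $\gamma=\gamma(G,s,\Lambda)$.*

*(i) If a plan with prefix $\gamma$ is well-justified in a domain, then at least $\chi(G^s)$ variables of the domain have no requirer in $\Lambda$.*

*(ii) $\gamma$ is well-justified in a domain with at most $\chi(G^s)+s+7$ variables, none of which has a requirer in $\Lambda$.*

*Proof.* (i) Let $x_{\bar v}$ justify the middle $\mathtt m_{\bar v}$ in (4). Its window lies between the two outer occurrences of $\mathtt m_{\bar v}$, so it ends at $\mathtt p$. By (2), it begins at $\mathtt o$. Hence no $\mathtt b_{h,v_h}$ adds $x_{\bar v}$. By (3), adjacent tuples receive different variables. By (5), none of these variables has a requirer in $\Lambda$.

(ii) Take an optimal coloring of $G^s$. For each color class $I$, the projection $I_h$ to coordinate $h$ is independent in $G$. Let $x_I$ be deleted by $\mathtt o$, required by $\mathtt p$, and added by all other actions except the $\mathtt b_{h,v}$ with $v\in I_h$. The plan starts with an adder, and an adder follows each $\mathtt o$ before the next $\mathtt p$. So $x_I$ is consistent.

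The variable $x_I$ justifies the middle $\mathtt m_{\bar v}$ for all $\bar v\in I$. In (3), $\mathtt b_{h,v}$ is justified by any $x_I$ with $u\in I_h$, and $\mathtt b_{h,u}$ by any $x_I$ with $v\in I_h$.

Next, take one variable for each of the $s+3$ sets $\{\mathtt o\}$, $\{\mathtt p\}$, $\Lambda$, and $\{\mathtt b_{h,v}\mid v\in V\}$. It is added by the members of the set, deleted by all opening actions, and required by the closing actions of the words that meet the set. It justifies each position that holds the only member of the set in its word.

Only the outer $\mathtt m_{\bar v}$ and the fresh actions remain. Four variables cover them.

- One is deleted by the opening actions of (4), required by $\mathtt o$, and added by all other actions.
- One is deleted by $\mathtt p$, required by the closing actions of (4), and added by all other actions.
- One is added by all opening actions and consumed by all closing actions.
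- One is added by all closing actions and consumed by all opening actions except the first. □

**Lemma 10.** *For every $\varepsilon>0$ there is a polynomial $\beta$ with the following property. Given $G$, $n\ge\beta(N)$, and $k$ with $3\le k\le n-n^\varepsilon$, one can compute in time polynomial in $n$ a plan $\pi$ of length $n$ such that $\kappa(\pi)\le k$ if and only if $\chi(G)\le3$.*

*Proof.* Fix $e\ge4$ with $1/e<\varepsilon$. Let $M=C_e+9$ and $\ell=k-3M-8$. If $\ell$ is too small for Theorem 1, then $k$ is bounded by a constant. In this case, add to $G$ a further $k-3$ vertices, each adjacent to all other vertices, apply Lemma 8, and pad.

Otherwise, let $H$ consist of $M$ copies of $G$ with all edges between different copies, so that $\chi(H)=M\chi(G)$. Let $\rho=\rho_{e,\ell}$, let $\Lambda$ be its set of body actions, and let $\gamma=\gamma(H,1,\Lambda)$.

*Claim: $\chi(H)+\ell-C_e\le\kappa(\gamma\rho)\le\chi(H)+\ell+8$.*

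By the remark after Theorem 1, the proper positions of $\rho$ need $\ell-C_e$ different variables. Each of these has a requirer in $\Lambda$. Lemma 9(i) gives $\chi(H)$ further variables.

For the upper bound, take the at most $\chi(H)+8$ variables of Lemma 9(ii). No action of $\rho$ requires them, so they remain consistent. One more variable, added by the last action of $\gamma$ and required by the first action of $\rho$, justifies the last position of $\gamma$.

Finally, take at most $\ell-1$ variables that make $\rho$ well-justified on its own. Let all opening actions of $\gamma$ add them, and let the last action of $\gamma$ delete them. They are then true before each $a$ in (5) and false when $\rho$ starts. So they justify the same positions as before, which proves the claim.

If $\chi(G)\le3$, the claim gives $\kappa(\gamma\rho)\le3M+\ell+8=k$. Otherwise, it gives $\kappa(\gamma\rho)\ge4M+\ell-C_e=k+1$. The length of $\gamma\rho$ is at most $k+O(N^2+n^{1/e})$. This is at most $n$ for a suitable $\beta$, so we can pad. □

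**Theorem 2.** *Let $\varepsilon>0$, and let $k$ be a bound with $3\le k(n)\le n-n^\varepsilon$ for all sufficiently large $n$. Then domain learning with bound $k$ is* NP*-complete.*

*Proof.* Membership was noted after Definition 3. For hardness, apply Lemma 10 with a sufficiently large $n$ that is polynomial in $N$, and with $k=k(n)$. □

Using one variable per step approximates $\kappa$ within a factor $n$. This is also close to optimal.

**Theorem 3.** *Let $0<\varepsilon<1$. Unless* P = NP*, no polynomial-time algorithm computes, for every plan $\pi$ with $\kappa(\pi)<\infty$, a number $K$ with $\kappa(\pi)\le K\le|\pi|^{1-\varepsilon}\kappa(\pi)$.*

*Proof.* Let $\chi=\chi(G)$ and $\lambda=1+\ln N$. The fractional chromatic number of $G$ is at least $\chi/\lambda$ (Lovász 1975). By linear programming duality, there are nonnegative vertex weights of total at least $\chi/\lambda$ under which each independent set weighs at most $1$.

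Give each vertex of $G^2$ the product of the weights of its coordinates. An independent set of $G^2$ lies in a product of two independent sets of $G$, so it weighs at most $1$. Hence $\chi(G^2)\ge(\chi/\lambda)^2$. Coloring by pairs of colors gives $\chi(G^2)\le\chi^2$.

The plan $\gamma=\gamma(G,2,\emptyset)$ has length $O(N^2)$. By Lemma 9,
$$(\chi/\lambda)^2\le\kappa(\gamma)\le\chi^2+9.$$
A number $K$ as in the statement would therefore satisfy
$$\chi\le\lambda\sqrt K\le O(N^{1-\varepsilon}\log N)\,\chi.$$
However, for every $\eta>0$ it is NP-hard to approximate $\chi$ within $N^{1-\eta}$ (Zuckerman 2007). □

### Bounds Close to the Plan Length

Because the loss in Theorem 1 is constant, we can control the number of saved variables almost exactly. We do so by leaving out selected pair tasks.

**Lemma 11.** *There is a polynomial $\beta'$ with the following property. Given $G$, $2\le r\le N$, and $\ell\ge\beta'(N)$, one can compute in time polynomial in $\ell$ a plan $\rho$ of length $\ell$ such that $\kappa(\rho)\le\ell-513(r-1)$ if and only if $G$ has a clique of size $r$.*

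*Proof.* Let $e=4$. For $1\le s\le513$ and $1\le h\le r$, take sets of actions
$$U_{s,h}=\{\mathtt u_{s,h,v}\mid v\in V\},\qquad W_{s,h}=\{\mathtt w_{s,h,v}\mid v\in V\}.$$
Let $U$ and $W$ be their respective unions, and let $Y=U\cup W\cup\{\mathtt z\}$. Let $F\subseteq U\times W$ consist of the pairs $(\mathtt u_{s,h,v},\mathtt w_{s,h',v'})$, with the same $s$, such that either $h=h'$ and $v=v'$, or $h\ne h'$ and $vv'\in E$.

The schedule consists of the following *episodes*.

- Each anchor task and each mirror task is an episode by itself.
- For each task $\mathrm{pair}(a,b)$ with $(a,b)\notin F$, there is an episode $\mathrm{guest}(a),\mathrm{pair}(a,b),\mathrm{guest}(b)$. A guest task is left out if its argument is not loose.
- For each $(s,h)$, there is an episode that performs $\mathrm{guest}(a)$ twice in a row for each $a\in U_{s,h}$, then $\mathrm{guest}(\mathtt z)$ once, and then $\mathrm{guest}(a)$ twice in a row for each $a\in W_{s,h}$. The position of this $\mathtt z$ is the *probe* $(s,h)$.

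Put two tasks $\mathrm{guest}(\mathtt z)$ before each episode and after the last one. Then put an idle task before every task. For $\ell\ge|Y|^4$ there are $O(q^2)$ tasks. So, for a suitable $\beta'$, Lemma 7 with $a=\mathtt z$ gives a plan of length $\ell$.

The plan has two properties that we need.

(a) An idle round contains every handle and every code action at least twice, because its three labels differ at every $h$.

(b) In the subsequence of the rounds formed by the loose actions, every entry other than a probe has an equal neighbor.

*Claim: If $G$ has a clique $\{v_1,\dots,v_r\}$, then $\kappa(\rho)\le\ell-513(r-1)$.*

For each $s$, take a variable that is deleted by all $\mathtt u_{s,h,v_h}$, required by all $\mathtt w_{s,h,v_h}$, and added by $\mathtt z$ only. All pairs of a deleter and a requirer are in $F$. So no pair episode has a deleter before a requirer. In a probe episode, the probe separates the deleters from the requirers, and $\mathtt z$ precedes every episode. The variable is therefore consistent, and it justifies all $r$ probes $(s,h)$. By Lemma 5, $\kappa(\rho)\le(\ell-1-513r)+513$.

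*Claim: Let a variable justify at least two proper positions, and let $D$ and $P$ be the sets of body actions that delete and require it. Then $D\times P\subseteq F$, and all these positions are probes.*

Every pair of distinct actions in $D\times P$ belongs to $F$, since all other such pairs are infixes. By Lemma 6, at least one such pair exists. It follows that $D\cup P\subseteq U\cup W$ and $|D\cap P|\le1$.

Consider a window $(i^-,i^+)$ of a proper position $i$. It ends at an action of $U\cup W$, and it begins at such an action or before the body. Suppose both ends lie in one round. They are not adjacent, so the window encloses the anchor gap of an action in $D\cap P$. In every other case, the window contains the idle round that precedes the round of $i^+$.

Suppose $D\cap P=\{y\}$. Then a handle in the anchor gap of $y$ is an adder. By (a), no window contains an idle round. So only one window is possible, which contradicts the assumption that two positions are justified.

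Hence $D\cap P=\emptyset$, $D\times P\subseteq F$, and the window of $i$ contains an idle round. By (a), $\rho_i$ is loose. Its neighbors in the subsequence of (b) lie in $[i^-,i^+]$. An equal neighbor would be a second adder in the window. So $i$ is a probe.

*Claim: If $G$ has no clique of size $r$, then $\kappa(\rho)>\ell-513(r-1)$.*

Consider a variable as in the previous claim that justifies the probe $(s,h)$. Its window contains no other $\mathtt z$, so $D$ meets $U_{s,h}$ and $P$ meets $W_{s,h}$. Since $D\times P\subseteq F$, the variable cannot justify probes with different $s$. If it justified all $r$ probes with one $s$, then choosing $\mathtt u_{s,h,v_h}\in D$ for each $h$ would force $\mathtt w_{s,h,v_h}\in P$. The $v_h$ would then form a clique.

The probes therefore need at least $2\cdot513$ variables. Each of the other $\ell-512-513r$ proper positions needs a further variable of its own. The total is $\ell-513(r-1)+1$. □

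**Theorem 4.** *Given a plan $\pi$ of length $n$ and $d\ge1$, whether $\kappa(\pi)\le n-d$ can be decided in time $n^{O(d)}$. The problem is* W[1]*-hard with parameter $d$. Under ETH, it cannot be decided in time $f(d)\,n^{o(d)}$ for any computable $f$.*

*Proof.* *Algorithm:* Call a set $S$ of positions *compatible* if one variable justifies all of them. To test this, try all choices of a pair $i^-<i<i^+$ for each $i\in S$. Take the variable whose deleters are the $\pi_{i^-}$ with $i^-\ge0$ and whose requirers are the $\pi_{i^+}$. Its adders are all actions that occur at no position of $[i^-,i^+]\setminus\{i\}$ for any $i\in S$. Check whether it justifies every position of $S$.

Any variable with these windows has at least these deleters and requirers, and at most these adders. So if such a variable is consistent, the chosen one is consistent too and has the same windows. The test is thus correct, and it takes time $n^{O(|S|)}$.

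We have $\kappa(\pi)\le n-d$ if and only if all positions $i<n-1$ are justifiable and there are disjoint compatible sets $S_1,\dots,S_m$, each of size at least two, with $\sum_h(|S_h|-1)=d-1$. Such sets contain at most $2(d-1)$ positions in total. We can try all families in time $n^{O(d)}$.

*Hardness:* Deciding whether a graph has a clique of size $r$ is W[1]-hard (Downey and Fellows 1995). Under ETH, it cannot be done in time $f(r)N^{o(r)}$ for any computable $f$ (Chen et al. 2006). Lemma 11 is a polynomial reduction from this problem with $d=513(r-1)$. □

If $k(n)\ge n-n^{o(1)}$, the algorithm takes time $2^{n^{o(1)}}$, so NP-hardness would contradict ETH. In this sense, the range of Theorem 2 cannot be extended upward. Polynomial time is nevertheless unlikely once the saving is unbounded.

**Theorem 5.** *Let $k$ be a bound such that $k(n)\ge3$ for all sufficiently large $n$ and $n-k(n)$ is nondecreasing. If $n-k(n)$ is bounded, then domain learning with bound $k$ is in* P*. Otherwise, it is not in* P *unless* FPT = W[1].

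*Proof.* The bounded case follows from Theorem 4, using $d=1$ whenever $k(n)\ge n-1$.

In the unbounded case, take a clique instance $(G,r)$ with $2\le r\le N$, and let $d=513(r-1)$. Compute in polynomial time a graph $G'$ that is 3-colorable if and only if $G$ has a clique of size $r$. Let $g(r)$ be the least $n$ with $n-k(n)\ge d$. This is a computable function. Let $n=\max\{g(r),n_0\}$, where $n_0$ is polynomial in $N$ and large enough for both constructions below.

If $k(n)\le n/2$, apply Lemma 10 to $G'$ with $\varepsilon=1/2$. Otherwise, apply Lemma 11 with $\ell=k(n)+d$, which lies between $n/2$ and $n$, and pad to length $n$.

In both cases we obtain, in time polynomial in $n$, a plan $\pi$ of length $n$ such that $\kappa(\pi)\le k(n)$ if and only if $G$ has a clique of size $r$. A polynomial-time algorithm for bound $k$ would thus make the clique problem fixed-parameter tractable. □

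## Conclusion

For well-justified plans, the simple method of introducing one variable per step is essentially optimal in the worst case. Some plans need all but a constant number of these variables. For any fixed number of variables, one can decide in polynomial time whether that many can be saved. Under the assumptions of Theorem 5, this fails for every saving that grows with the length of the plan.

We have not tried to minimize the constant 512, and the best constant remains open. Our constructions use the absence of negative preconditions, and the plans differ greatly from those of common benchmarks. It would be useful to know which properties of realistic plans guarantee small domains.
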